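\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{mathpazo}
\usepackage{microtype}
\usepackage{sectsty}
\allsectionsfont{\sffamily}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\itemi}{($i$)}
\newcommand{\ii}{($ii$)}
\newcommand{\iii}{($iii$)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\begin{document}

\title{Oscillations of Value Iteration on Positive Cones}
\author{Claude}
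\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The optimal control problem of Pates and Rantzer is studied for costs that penalize the input strictly, but the state only semi-definitely. The Bellman equation may then have many solutions, and value iteration may oscillate. If a solution exists in the interior of the cone, the oscillations from interior terminal costs are shown to be linear in disguise: a spectral projection of one optimal closed loop maps them bijectively onto linear motions in a convex set. The sets and motions that occur are characterized exactly, for every proper cone. This extends the spectral theorem of Akian and Gaubert beyond the orthant. If in addition the associated convex program is bounded, the oscillations are periodic. Three examples are given. The first concerns stochastic Riccati equations, whose positive definite solutions, when there are several, are parametrized by a symmetric cone. The second is an exact convergence test for polyhedral problems with an interior solution. The third shows that a terminal cost on the boundary of the cone can make value iteration chaotic.
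\end{abstract}

\section*{Notation}

A proper cone is a closed, pointed, convex cone with interior points. Duals are marked by a star, $\ri$ is the relative interior, and $a_+=\max\{a,0\}$. Given a proper cone $\cC$, we write $\lambda\le\mu$ when $\mu-\lambda\in\cC$. The words monotone, concave and positive refer to this order. A positive linear map $P$ has bounded powers if $P\lambda\le\lambda$ for some interior $\lambda$. An extreme ray is isolated if it is not a limit of other extreme rays.

Two points of $\cC$ lie in the relative interior of the same face exactly when
\[
d(\lambda,\mu)=\log\inf\{t\ge1:\lambda\le t\mu,\ \mu\le t\lambda\}
\]
is finite. On each such relative interior, $d$ is Thompson's metric. It gives the usual topology and has compact closed balls \cite[Chapter~2]{LN12}. A point $\omega$ is recurrent for a map $T$ if $T^{k_j}(\omega)\to\omega$ for some $k_j\to\infty$.

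\section{Introduction}

Our subject is the behaviour, as the horizon $k$ grows, of the problem
\begin{align}
\text{Minimize}\quad&\lambda_0^\top x(k)+\sum_{t=0}^{k-1}[s^\top x(t)+r^\top u(t)]\text{ over }\{u(t)\}_{t=0}^{k-1}\label{eq:problem}\\
\text{subject to}\quad&x(t+1)=Ax(t)+Bu(t)\notag\\
&(x(t),u(t))\in\cP,\quad x(0)=x_0,\notag
\end{align}
where $\cP\subset\R^{n+m}$ is a proper cone. Pates and Rantzer \cite{PR24} singled out the cones for which minimization over the input leaves a linear function of the state,
\begin{equation}\label{eq:phi}
\min_{u:\,(x,u)\in\cP}\mu^\top u=\phi(\mu)^\top x.
\end{equation}
Linear quadratic control and the positive systems of \cite{Ran22} both fit this pattern. The value of \eqref{eq:problem} is then $\lambda_k^\top x_0$, where $\lambda_k$ comes from the value iteration
\begin{equation}\label{eq:vi}
\lambda_{k+1}=T(\lambda_k),\qquad T(\lambda)=s+A^\top\lambda+\phi(r+B^\top\lambda).
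\end{equation}
In \cite{PR24} the cost $(s,r)$ is an interior point of $\cP^*$, so every motion has a price. We ask what \eqref{eq:vi} can do when $(s,r)$ is allowed on the boundary. Free motions may then go on forever, and the terminal cost need not be forgotten.

The two classical cases have separate answers. The Riccati equation can have a continuum of solutions, and quasi-periodic trajectories \cite{Wim96,Sha86}. On the orthant, Schweitzer and Federgruen \cite{SF77} determined the periodic behaviour of finite Markov decision problems. Akian and Gaubert \cite{AG03} treated all convex, monotone, additively homogeneous maps of $\R^n$. They identified the fixed point set with a convex semilattice, and the periods with the orders of permutations. Homogeneity was later replaced by a stability condition \cite{AGL11}. These results rest on a graph of critical states, which a general cone does not have. For general monotone subhomogeneous maps, bounded orbits are asymptotically periodic on polyhedral cones \cite{AGLN06}, and sufficient conditions for convergence are known on other cones \cite{Lin22,Lin24}. A linear model for the limiting dynamics is known for non-expansive maps in strictly convex norms \cite{LvG09}, but Thompson's metric is not of that kind.

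The aim here is to give one answer for all cones. When the Bellman equation has an interior solution, Theorems~\ref{thm:main} and~\ref{thm:converse} classify what can be seen in the long run from interior terminal costs. Without such a solution, Theorem~\ref{thm:bounded} still locates the limit points of bounded iterations from interior terminal costs. In that case we do not prove, in general, that a single limiting trajectory is followed.

\section{Main Result}

The following is assumed throughout. It differs from the hypotheses of \cite[Theorem~1]{PR24} only in the last sentence.

\begin{ass}\label{ass}
Let $\cX=\{x:(x,u)\in\cP\text{ for some }u\}$. Then $Ax+Bu\in\cX$ for all $(x,u)\in\cP$, and \eqref{eq:phi} holds whenever $x\in\cX$ and $(\eta,\mu)\in\cP^*$ for some $\eta$. Moreover $(s,r)\in\cP^*$, and $(\eta,r)\in\inter\cP^*$ for some $\eta$.
\end{ass}

In linear quadratic control, the last sentence asks for a semi-definite cost with a definite input weight. Terminal costs are taken from the cone $\cC=\cX^*$, which defines the order. The feasible set of the convex program in \cite[Theorem~1\iii]{PR24} is
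\[
\cS=\{\lambda\in\cC:(s+A^\top\lambda-\lambda,r+B^\top\lambda)\in\cP^*\}=\{\lambda\in\cC:\lambda\le T(\lambda)\}.
\]
That program has a finite value for every $x_0\in\cX$ exactly when $\cS$ is bounded. A matrix $L$ is called an optimal gain for $\lambda$ if $u=Lx$ attains the minimum in \eqref{eq:phi}, with $\mu=r+B^\top\lambda$, for every $x\in\cX$.

\begin{lem}\label{lem:basic}
The cones $\cX$ and $\cC$ are proper. The map $T:\cC\to\cC$ is continuous, monotone and concave, and $T(t\lambda)\le tT(\lambda)$ for $t\ge1$. Every $\lambda\in\cC$ has an optimal gain.
\end{lem}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

The sets below are familiar, on the orthant, from the theory of least elements \cite{CV72}.

\begin{defn}
Let $\cW$ be a cone that is proper in its span. A Leontief subset of $\cW$ is a non-empty set
\begin{equation}\label{eq:leontief}
\cZ=\{w\in\ri\cW:\nu_j^\top w\le\beta_j\text{ for all }j\},
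\end{equation}
where each $\beta_j\ge0$ and each $\nu_j$ is strictly positive on exactly one extreme ray of $\cW$. The family of constraints may be empty or infinite.
\end{defn}

The next theorem is stated for a face of $\cC$, so that every solution of the Bellman equation is covered. The principal case is $\cF=\cC$.

\begin{thm}\label{thm:main}
Let $\cF$ be a face of $\cC$ such that $\lambda=T(\lambda)$ has a solution in $\ri\cF$, and let $\Omega$ be the set of recurrent points of $T$ in $\ri\cF$. Started from any relative interior point of $\cS\cap\ri\cF$, the iteration \eqref{eq:vi} converges to a solution $\lambda_*\in\Omega$. Let $L$ be any optimal gain for $\lambda_*$. Then
\[
M=(A+BL)^\top
\]
preserves $V=\spn\cF$ and has bounded powers there. Let $\Pi:V\to V$ be its spectral projection for the eigenvalues of modulus one, and put $\cZ=\Pi\Omega$. The following statements hold:
\begin{itemize}
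\item[\itemi] For every $\lambda_0\in\ri\cF$ there is a unique $\omega\in\Omega$ such that $\lambda_k-T^k(\omega)\to0$.
\item[\ii] The map $\Pi:\Omega\to\cZ$ is a homeomorphism, preserves the order in both directions, and satisfies
\[
\Pi T(\omega)=M\Pi\omega\quad\text{for all }\omega\in\Omega.
\]
\item[\iii] The space $W=\spn\cZ$ is the range of a positive linear projection $Q$ of $V$ with $Q\lambda_*=\Pi\lambda_*\le\lambda_*$. The set $\cZ$ is a Leontief subset of the cone $\cW=Q\cF$, and $M$ maps each of $\cW$ and $\cZ$ onto itself.
\end{itemize}
If $T$ is real analytic on $\ri\cF$, or if $\cW$ has no isolated extreme ray, then $\cZ=\ri\cW$.
\end{thm}

\begin{proof}
Duals and transposes are taken within $V$, and $\lambda$ ranges over $\ri\cF$. Step~1 is the standard argument for non-expansive maps, see \cite{LN12}. Step~2 adapts the use of sub-solutions and invariant measures in \cite{AG03}.

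\emph{Step 1: Limits of the iterates.} By Lemma~\ref{lem:basic}, $\lambda\le t\mu$ with $t\ge1$ implies $T(\lambda)\le tT(\mu)$. Since there is a fixed point, $T$ maps $\ri\cF$ into itself, does not increase $d$, and has $d$-bounded orbits. By the Arzel\`a--Ascoli theorem, the locally uniform limits of sequences $T^{k_j}$ with $k_j\to\infty$ form a non-empty compact commutative semigroup $\cG$. Its elements are monotone and concave, and satisfy $g(t\lambda)\le tg(\lambda)$ for $t\ge1$.

Given $g=\lim T^{k_j}$ and $h=\lim T^{l_j}$, pass to subsequences so that $l_j-k_j\to\infty$ and $T^{l_j-k_j}\to f$. Then $fg=h$. Hence $\cG$ is a compact group. Denote its unit by $E$. A point is recurrent exactly when it is fixed by some $g\in\cG$, and then it is fixed by $E$ because $Eg=g$. So $\Omega$ is both the range and the fixed point set of $E$. Since $TE\in\cG$, the map $T$ is a bijection of $\Omega$.

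For $\omega=E(\lambda_0)$, the sequence $d(\lambda_k,T^k(\omega))$ is non-increasing. It tends to zero along a subsequence with $T^{k_j}\to E$, and the same subsequence shows that no other $\omega$ will do. This proves \itemi.

\emph{Step 2: A convex image of $\Omega$.} Let $f:\ri\cF\to\cF$ be monotone and concave, and fix $\mu\in\ri\cF$. The map $f$ is locally Lipschitz, so its derivatives at suitable points tending to $\mu$ have a limit $P$. This linear map is positive, and
\begin{equation}\label{eq:super}
f(\lambda)\le f(\mu)+P(\lambda-\mu),\qquad P\mu\le f(\mu).
\end{equation}
The second inequality follows from the first by letting $\lambda\to0$.

Define
\[
\cX_c=\{x\in\cF^*:x^\top E(\lambda)\le x^\top\lambda\text{ for all }\lambda\},
\]
and let $\pi$ be the orthogonal projection onto $\spn\cX_c$. Directly from the definition,
\begin{equation}\label{eq:sub}
\lambda\le E(\lambda)\implies\pi E(\lambda)=\pi\lambda.
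\end{equation}
Thus $\pi\Omega$ is the image of the convex set $\{\lambda:\lambda\le E(\lambda)\}$, and is convex. We claim that for $\omega,\omega'\in\Omega$,
\begin{equation}\label{eq:compare}
x^\top\omega\le x^\top\omega'\text{ for all }x\in\cX_c\implies\omega\le\omega'.
\end{equation}
Apply \eqref{eq:super} with $f=E$ and $\mu=\omega'$. Then $P\omega'\le\omega'$, so the powers of $P$ have a Ces\`aro limit $\bar P$, which is positive and satisfies $\bar PP=\bar P$. Multiplying \eqref{eq:super} by $\bar P$ gives $\bar PE(\lambda)\le\bar P\lambda$, that is, $\bar P^\top\cF^*\subseteq\cX_c$. The hypothesis in \eqref{eq:compare} therefore gives $\bar Ph\le0$ for $h=\omega-\omega'$. Also $h\le Ph$ by \eqref{eq:super}. Hence $h\le\bar Ph\le0$, as claimed.

\emph{Step 3: The position of $\lambda_*$.} Put $\cS'=\cS\cap\ri\cF$. From $\lambda\in\cS'$ the iterates increase to the fixed point $E(\lambda)$. By \eqref{eq:sub}, $\pi\cS'\subseteq\pi\Omega$. For $\omega\in\Omega$, average with the Haar measure to get
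\begin{equation}\label{eq:haar}
\bar\omega=\int_\cG g(\omega)\,dg.
\end{equation}
Jensen's inequality gives $T(\bar\omega)\ge\int T(g(\omega))\,dg=\bar\omega$, so $\bar\omega\in\cS'$. Choose $\omega$ with $\pi\omega\in\ri\pi\Omega$. Then $\pi g(\omega)\in\ri\pi\Omega$ for all $g$ near $E$, and it follows that $\pi\bar\omega\in\ri\pi\Omega$. The convex subset $\pi\cS'$ of $\pi\Omega$ therefore meets $\ri\pi\Omega$, which implies $\pi(\ri\cS')=\ri\pi\cS'\subseteq\ri\pi\Omega$. Using \eqref{eq:sub} once more,
\begin{equation}\label{eq:interior}
\pi\lambda_*\in\ri\pi\Omega.
\end{equation}

\emph{Step 4: Linearization.} The input $u=Lx$ is feasible for every terminal cost and optimal for $\lambda_*$. Hence $M$ is positive and
\begin{equation}\label{eq:policy}
T(\mu)\le\lambda_*+M(\mu-\lambda_*)\quad\text{for all }\mu\in\cC.
\end{equation}
The choice $\mu=0$ gives $M\lambda_*\le\lambda_*$. So $M$ preserves $\cF$ and has bounded powers on $V$. Take a sequence $l_j$, with gaps tending to infinity, along which both $T^{l_j}$ and $M^{l_j}$ converge. The gaps $k_j=l_{j+1}-l_j$ satisfy
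\[
T^{k_j}\to E,\qquad M^{k_j}\to\Pi.
\]
In particular $\Pi$ is positive, and on its range $M$ has the positive inverse $M^{-1}=\lim M^{k_j-1}$. The sequence $M^k\lambda_*$ decreases to $w_*:=\Pi\lambda_*$, so $Mw_*=w_*$ and $c:=\lambda_*-w_*\ge0$. Iterating \eqref{eq:policy} gives
\begin{equation}\label{eq:upper}
\Pi T^k(\lambda)\le M^k\Pi\lambda,\qquad E(\lambda)\le c+\Pi\lambda,\qquad\Pi E(\lambda)\le\Pi\lambda.
\end{equation}
The last inequality says that $\Pi^\top\cF^*\subseteq\cX_c$. Hence $\Pi=\Pi\pi$. It follows that $\cZ$ is convex, and by \eqref{eq:interior} that $w_*\in\ri\cZ$.

Fix $x\in\cX_c$. By the middle inequality in \eqref{eq:upper}, the linear function $h\mapsto x^\top(\Pi h-h)$ is non-negative on $\pi\Omega-\pi\lambda_*$. The origin is a relative interior point of this set, so the function vanishes on it. Consequently
\[
x^\top(\omega-\omega')=x^\top\Pi(\omega-\omega')\quad\text{for all }\omega,\omega'\in\Omega.
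\]
By \eqref{eq:compare}, $\Pi\omega\le\Pi\omega'$ implies $\omega\le\omega'$. In particular $\Pi$ is injective on $\Omega$.

For $t\ge1$ we have $\omega/t\le E(\omega/t)$, so \eqref{eq:sub} gives
\begin{equation}\label{eq:scale}
\Pi\omega/t=\Pi E(\omega/t)\in\cZ.
\end{equation}
Thus $\Pi\omega\le t\Pi\omega'$ implies $\omega/t\le E(\omega/t)\le\omega'$. This shows that $\Pi$ preserves $d$ on $\Omega$, and so is a homeomorphism onto $\cZ$.

Finally, let $\delta=M\Pi\omega-\Pi T(\omega)$, which is non-negative by \eqref{eq:upper}. Then
\[
\Pi T^k(\omega)\le M^{k-1}\Pi T(\omega)=M^k\Pi\omega-M^{k-1}\delta.
\]
The limit along $k_j$ gives $M^{-1}\delta\le0$. Hence $\delta=0$, and \ii{} is proved.

\emph{Step 5: The projection $Q$.} By \eqref{eq:scale}, the origin is in the closure of $\cZ$. So $W$ is the affine hull of $\cZ$, and $\cZ-w_*$ is a neighbourhood of the origin in $W$. Apply \eqref{eq:super} with $f=\Pi E$ and $\mu=\lambda_*$, and call the resulting linear map $Q$. It takes values in $W$, because $f$ does. For $\omega\in\Omega$ and $w=\Pi(\omega-\lambda_*)$, the inequalities \eqref{eq:super} and \eqref{eq:upper} give
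\[
w\le Q(\omega-\lambda_*)\le Qw.
\]
For small $w\in W$ this holds with both signs, so $Q$ is the identity on $W$. Also $w_*=Qw_*\le Q\lambda_*\le w_*$, by \eqref{eq:super}.

The cone $\cW=Q\cF=W\cap\cC$ is proper in $W$. It contains $w_*$ in its relative interior, and every point of $\cZ$ is at finite distance from $w_*$. Hence $\cZ\subseteq\ri\cW$. From \ii{} we get $M\cZ=\cZ$, and positivity of $M^{-1}$ gives $M\cW=\cW$.

\emph{Step 6: The shape of $\cZ$.} For $w\in\ri\cW$, the point $c+w$ dominates a positive multiple of $\lambda_*$, so we may define
\[
\Gamma(w)=\Pi E(c+w)\in\cZ.
\]
By \eqref{eq:upper}, $\Gamma(w)\le w$. If $\omega\in\Omega$ and $\Pi\omega\le w$, then $\omega\le c+w$ by \eqref{eq:upper}, and so $\Pi\omega\le\Gamma(w)$. Thus $\Gamma(w)$ is the greatest element of $\cZ$ below $w$. In particular $\cZ=\{w:\Gamma(w)=w\}$ is closed in $\ri\cW$.

Let $\gamma$ be the gauge of $\cZ$ centred at $w_*$. It is a convex Lipschitz function on $W$, and $\cZ=\{w\in\ri\cW:\gamma(w)\le1\}$. Given $w\in\ri\cW\setminus\cZ$, choose a point $w'$ close to $w$ at which $\gamma$ has a gradient $\nu$. Then $\nu^\top(y-w_*)\le\gamma(y)$ for all $y$, with equality at $w'$. With $\beta=1+\nu^\top w_*$, the constraint $\nu^\top y\le\beta$ therefore holds on $\cZ$. It fails at $w$ if $w'$ is close enough. Since the origin is in the closure of $\cZ$, we have $\beta\ge0$. So $\nu^\top w>0$, and $\nu$ is positive on some extreme ray.

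Suppose that $\nu^\top e=\nu^\top e'=1$, where $e$ and $e'$ span different extreme rays. Let $b$ be the point between $w_*$ and $w'$ with $\gamma(b)=1$. Then $b\in\cZ$, and $\gamma$ has the gradient $\nu$ at $b$ too. For small $\epsilon>0$, the point $y=b+\epsilon e$ lies outside $\cZ$, while both $y-\epsilon e$ and $y-2\epsilon e'$ lie in $\cZ$. Hence
\[
0\le y-\Gamma(y)\le\epsilon e\quad\text{and}\quad0\le y-\Gamma(y)\le2\epsilon e'.
\]
This forces $y=\Gamma(y)\in\cZ$, a contradiction. Statement \iii{} follows.

The ray picked out by a constraint in \eqref{eq:leontief} is isolated, so there are no constraints if there are no isolated rays. For the analytic case, let $w=\Pi\omega\in\cZ$. By \ii{} and \eqref{eq:upper},
\[
M^kw=\Pi T^k(\omega)\le\Pi T^k(c+w)\le M^kw.
\]
If $T$ is analytic, the identity $\Pi T^k(c+w)=M^kw$ extends from $\cZ$ to $\ri\cW$. The limit along $k_j$ gives $\Gamma(w)=w$ on $\ri\cW$, which completes the proof.
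\end{proof}

Theorem~\ref{thm:main} reduces the long-run behaviour to three objects: a positive projection, an automorphism of its range, and an invariant Leontief set. One may wonder whether these are subject to further restrictions. For $\cF=\cC$ they are not. To show this we need a supply of problems with a prescribed state cone.

\begin{lem}\label{lem:realize}
Let $\cC\subset\R^n$ be a proper cone. Take finitely or countably many non-zero $q_j\in\cC$ and non-empty compact convex sets $Y_j\subset\R\times\R^n$, with $\sum_j|q_j|\max_{v\in Y_j}|v|<\infty$. Suppose that
\[
T(\lambda)=s+A^\top\lambda+\sum_jq_j\min_{(\tau,y)\in Y_j}(\tau+\lambda^\top y)
\]
maps $\cC$ into $\cC$. Then $T$ is the map \eqref{eq:vi} of a problem that satisfies Assumption~\ref{ass} with $\cX=\cC^*$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:realize}.
\end{proof}

\begin{thm}\label{thm:converse}
Let $\cC\subset\R^n$ be a proper cone, and let $Q$ be a positive linear projection with $Qz\le z$ for some $z\in\inter\cC$. Let $U$ be a linear automorphism of $\cW=Q\cC$ with $\{U^k\}_{k\in\mathbb{Z}}$ bounded, and let $\cZ=U\cZ$ be a Leontief subset of $\cW$. Put $c=z-Qz$. Then some problem satisfying Assumption~\ref{ass} with $\cX=\cC^*$ has the following properties:
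\begin{itemize}
\item[\itemi] The equation $\lambda=T(\lambda)$ has a solution in $\inter\cC$.
\item[\ii] The set of recurrent points in $\inter\cC$ is $c+\cZ$, and $T(c+w)=c+Uw$ for all $w\in\cZ$.
\end{itemize}
\end{thm}

\begin{proof}
By the Lindel\"of property, countably many of the constraints in \eqref{eq:leontief} suffice. Let $e_j$ be the extreme vector of $\cW$ with $\nu_j^\top e_j=1$. Choose $\epsilon_j>0$ with $\sum\epsilon_j\le1$ and $\sum\epsilon_j|e_j|(|\nu_j|+\beta_j)<\infty$, and define
\begin{equation}\label{eq:model}
T(\lambda)=c+U\Big(Q\lambda-\sum_j\epsilon_j(\nu_j^\top Q\lambda-\beta_j)_+e_j\Big).
\end{equation}
The map $I-e_j\nu_j^\top$ annihilates $e_j$, and adds a non-negative multiple of $e_j$ to vectors on the other extreme rays. It therefore preserves $\cW$. Since $\beta_j\ge0$, it follows that $w-(\nu_j^\top w-\beta_j)_+e_j\in\cW$ for all $w\in\cW$. Taking convex combinations shows that $T(\cC)\subseteq\cC$. Lemma~\ref{lem:realize} now applies, with $q_j=\epsilon_jUe_j$ and with $Y_j$ the segment from $0$ to $(\beta_j,-Q^\top\nu_j)$.

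The closure of $\{U^k\}$ is a compact group of automorphisms of $\cW$, and it preserves $\cZ$. Averaging over this group gives a fixed point of $U$ in $\cZ$, and a $U$-invariant functional $\xi$ that is strictly positive on $\cW\setminus\{0\}$.

For $w\in\cZ$, the point $c+w$ dominates a positive multiple of $z$, so it is interior. As $Qc=0$, we have $T(c+w)=c+Uw$. This proves \itemi{} and shows that all points of $c+\cZ$ are recurrent.

Conversely, let $\lambda\in\inter\cC$ be recurrent. By \eqref{eq:model} it has the form $c+w$, with $w=Q\lambda\in\ri\cW$. The sequence $\xi^\top QT^k(\lambda)$ is non-increasing, so recurrence makes it constant. Its first decrement is $\sum_j\epsilon_j(\nu_j^\top w-\beta_j)_+\xi^\top e_j$. This must vanish, which means that $w\in\cZ$.
\end{proof}

It remains to consider interior terminal costs when no interior solution is given. The next result does this. It also shows what boundedness of the convex program in \cite{PR24} implies once the cost is only semi-definite.

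\begin{thm}\label{thm:bounded}
Suppose that \eqref{eq:vi} is bounded for some $\lambda_0\in\inter\cC$. Then there is a face $\cF$ as in Theorem~\ref{thm:main} such that, for every $\lambda_0\in\inter\cC$, the iteration is bounded and has all its limit points in $\Omega$.

The hypothesis holds if $\cS$ is bounded. In that case:
\begin{itemize}
\item[\itemi] There is an $N\ge1$ such that $T^N(\omega)=\omega$ for all $\omega\in\Omega$.
\item[\ii] If $\cS$ meets $\inter\cC$, the iteration converges to a periodic orbit for every $\lambda_0\in\inter\cC$.
\item[\iii] If $T$ is real analytic on a neighbourhood of $\cC$, the iteration converges to the same solution for every $\lambda_0\in\inter\cC$.
\end{itemize}
\end{thm}

\begin{proof}
The orbits of two interior points stay within a constant factor of each other, so all of them are bounded. Given interior points $\lambda$ and $\mu$, choose $t\ge1$ such that $T^l(\mu)\le t\lambda$ for all $l$. Then $T^{k+l}(\mu)\le tT^k(\lambda)$. Let first $l$ and then $k$ tend to infinity along subsequences. This shows that every limit point from $\mu$ is at most $t$ times every limit point from $\lambda$. All the limit points therefore lie in the relative interior of one face $\cF$.

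Let $\mathcal L$ be the limit set of one orbit. It is compact, and $T(\mathcal L)=\mathcal L$ by continuity. By concavity, a limit point of the Ces\`aro means of an orbit in $\mathcal L$ belongs to $\cS\cap\ri\cF$. Its iterates stay at bounded distance from $\mathcal L$, so they increase to a solution in $\ri\cF$. Thus Theorem~\ref{thm:main} applies. Since $T^k(\mathcal L)=\mathcal L$ for all $k$, we get $\mathcal L=E(\mathcal L)\subseteq\Omega$.

Now let $\cS$ be bounded, and fix $z\in\inter\cC$. The set $\cS_z=\{\lambda\in\cC:\lambda\le T(\lambda)+z\}$ is closed, convex, and contains the origin. If it were unbounded, it would contain a ray $\{th:t\ge0\}$. For $0<\tau\le t$ this would give
\[
T(\tau h)\ge\frac{\tau}{t}T(th)\ge\tau h-\frac{\tau}{t}z,
\]
and $t\to\infty$ would put the whole ray in $\cS$. So $\cS_z$ is bounded. The sequence $\mu_0=z$, $\mu_{k+1}=T(\mu_k)+z$ is increasing, hence lies in $\cS_z$, and it dominates $T^k(z)$. The hypothesis therefore holds.

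To prove \itemi, take an $M$-invariant functional $\xi$ on $W$ that is strictly positive on $\cW\setminus\{0\}$, as in the previous proof. The average \eqref{eq:haar} satisfies $\bar\omega\in\cS$ and $\xi^\top\Pi\bar\omega=\xi^\top\Pi\omega$. Hence $\cZ$ is bounded. For each extreme vector $e$ of $\cW$, the point $w_*+te$ must then violate a constraint in \eqref{eq:leontief} when $t$ is large. So every extreme ray of $\cW$ is isolated. Choose a basis of $W$ consisting of extreme vectors $e_i$. The vectors $M^{k_j}e_i$ are extreme and tend to $e_i$, so for large $j$ they are positive multiples of $e_i$. All eigenvalues on $W$ have modulus one, and thus $M^{k_j}=I$ on $W$. Theorem~\ref{thm:main}\ii{} gives \itemi.

In case \ii, some orbit is increasing from an interior point. Then $\cF=\cC$, and Theorem~\ref{thm:main}\itemi{} applies. In case \iii, the set $\cZ=\ri\cW$ is bounded. So $\cW=\{0\}$ and $\Omega$ is a single point.
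\end{proof}

\section{Examples}

\subsection{Riccati Equations and the Semi-Definite Cone}

Let $\cC$ be a product of real positive semi-definite cones, viewed as block diagonal matrices of total size $p$. Every face is a cone of the same kind. After a congruence, we may assume that $\lambda_*$ is the identity matrix $I$ of $\cF$.

We first identify $\cW$, assuming that it is not $\{0\}$. Set
\[
Q'\Lambda=Q\Lambda+\frac{\tr Q\Lambda}{\tr QI}(I-QI).
\]
This is a positive projection with $Q'I=I$, $QQ'=Q$ and $Q'Q=Q'$. Its range is therefore order isomorphic to $W$. Effros and St{\o}rmer \cite{ES79} proved that the range of a positive unital projection on a JC-algebra is again a JC-algebra, with the projected Jordan product and the inherited unit, norm and order. In finite dimensions, the positive cone of such an algebra is symmetric, meaning homogeneous and self-dual \cite{FK94}. So $\cW$ is a symmetric cone.

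Consider now linear quadratic control with multiplicative noise. The cone $\cP$ and the function $\phi$ are those of \cite[Section~3.1]{PR24}, and
\begin{align*}
T(\Lambda)&=S+\sum_iF_i^\top\Lambda F_i-J(\Lambda)\Big(R_2+\sum_iG_i^\top\Lambda G_i\Big)^{-1}J(\Lambda)^\top,\\
J(\Lambda)&=R_1+\sum_iF_i^\top\Lambda G_i.
\end{align*}
Assumption~\ref{ass} holds when
\[
\begin{bmatrix}S&R_1\\R_1^\top&R_2\end{bmatrix}\succeq0,\qquad R_2\succ0.
\]
Since $T$ is analytic, $\cZ=\ri\cW$. The solutions of the Riccati equation in $\ri\cF$ correspond to the fixed points of $M$ in $\ri\cW$. The fixed subspace is the range of the positive projection $\bar MQ$, where $\bar M$ is the Ces\`aro limit of the powers of $M$. As $\bar MQI\preceq I$, the argument above applies to this projection too. We conclude that \emph{the positive semi-definite solutions with a prescribed kernel, if there are several, are order isomorphic to the interior of a symmetric cone}. Neither stabilizability nor detectability is needed.

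For general problems on $\cC$, the map $T$ need not be analytic. The isolated extreme rays of a symmetric cone are exactly its half-line factors, because the extreme rays of any other irreducible factor form a connected manifold of positive dimension \cite[Chapter~IV]{FK94}. Write $\cW=\R_+^\ell\times\cW_0$, where $\cW_0$ has no half-line factor, and $w=(t,w_0)$. The constraints \eqref{eq:leontief} become
\[
t_i\le\beta+\sum_{l\ne i}a_lt_l+\xi^\top w_0,\qquad\beta,a_l\ge0,\quad\xi\in\cW_0^*.
\]
Only the scalar modes can be bounded from above.

If $\cS$ is bounded, the proof of Theorem~\ref{thm:bounded} shows that $\cW_0=\{0\}$. The partial sums of the $\ell$ extreme vectors of $\cW$ have strictly increasing rank, so $\ell\le p$. Since $M$ permutes the extreme rays, \emph{the periods in Theorem~\ref{thm:bounded} are orders of permutations of $p$ letters}. All such orders occur. To see this, use \eqref{eq:model} with $z=I$, with $Q$ the projection onto the diagonal, with $U$ a permutation, and with $\cZ=(0,1]^p$. Comparing traces in $\Lambda\preceq T(\Lambda)$ shows that $\cS$ is bounded. Boundedness of $\cS$ cannot be dropped, as is seen from $T(\Lambda)=F^\top\Lambda F$ with $F$ an irrational rotation.

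\subsection{A Convergence Test on Polyhedral Cones}

Suppose that $\cC$ is polyhedral, with $\ell$ extreme rays. Then $\cW=Q\cF$ has at most $\ell$ extreme rays, and $M$ permutes them. Every period in Theorem~\ref{thm:main} is therefore the order of a permutation of $\ell$ letters. For the orthant this agrees with \cite[Corollary~5.6]{AG03}.

On any cone with an interior solution, Theorem~\ref{thm:main} gives convergence from all interior terminal costs if $A+BL$ has no eigenvalue on the unit circle other than $1$. When $\cP$ is polyhedral, as for the regulator in \cite[Section~3.2]{PR24}, a suitable choice of $L$ makes this condition necessary as well. This is a counterpart of the aperiodicity criterion of \cite{SF77}.

\begin{lem}\label{lem:poly}
In Theorem~\ref{thm:main}, let $\cP$ be polyhedral and $\cF=\cC$. Take $L$ in the relative interior of the convex set of optimal gains for $\lambda_*$. Then $W$ is the whole range of $\Pi$. Consequently \eqref{eq:vi} converges for every $\lambda_0\in\inter\cC$ if and only if $A+BL$ has no eigenvalue of modulus one other than $1$.
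\end{lem}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

\subsection{Chaos from a Singular Terminal Cost}

On a polyhedral cone, every bounded value iteration is asymptotically periodic, whatever the terminal cost \cite{AGLN06}. On other cones an orbit can visit infinitely many faces, and the restriction on $\lambda_0$ in our theorems becomes essential.

Let $\cC$ be the cone of $p\times p$ positive semi-definite matrices, with $p\ge2$. Let $\mathcal D$ consist of its elements of trace one, and let $\mathcal R\subset\mathcal D$ be the manifold of those of rank one. We show that \emph{every $C^2$ map $f:\mathcal R\to\mathcal R$ is the restriction of the map \eqref{eq:vi} of a problem satisfying Assumption~\ref{ass}}.

Extend $f$ to a $C^2$ map of the symmetric matrices. Write $f=\sum_jf_jq_j$, where the $q_j\succeq0$ form a basis. For large $\kappa$, the functions
\[
g_j(\Lambda)=f_j(\Lambda)+\kappa(1-\tr\Lambda^2)
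\]
are concave on $\mathcal D$, and they agree with $f_j$ on $\mathcal R$. On matrices of trace one, the tangent to $g_j$ at a point of $\mathcal D$ can be written as $\Lambda\mapsto\tr(Y\Lambda)$. Let $\mathcal Y_j$ be the convex hull of the matrices $Y$ so obtained, which is compact, and put
\[
T(\Lambda)=\sum_jq_j\min_{Y\in\mathcal Y_j}\tr(Y\Lambda).
\]
This map is positively homogeneous, superadditive, and equal to $f$ on $\mathcal R$. Since $\mathcal R$ generates $\cC$, we get $T(\cC)\subseteq\cC$. Lemma~\ref{lem:realize} proves the claim. For $p=2$ the manifold $\mathcal R$ is a circle, and $f$ can be taken to be the angle doubling map.

Such behaviour is compatible with the hypotheses of Theorem~\ref{thm:bounded}\ii. Keep $f$ as the doubling map, and let $H(\Lambda)=2\Lambda(I+\Lambda)^{-1}$. This is the Riccati map for $F=\sqrt2I$, $G=R_2=I$ and $S=R_1=0$, and it fixes $I$ and every point of $\mathcal R$. Run the two problems side by side, exchanging their states after each step. The value iteration becomes
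\[
(\Lambda,\Lambda')\mapsto(T(\Lambda'),H(\Lambda)).
\]
Its set $\cS$ is bounded, because $H\preceq2I$. Since $f$ is onto, $T(I)$ dominates every element of $\mathcal R$. Hence $T(I)\succeq I$ and $(I,I)\in\cS$. All positive definite terminal costs therefore lead to periodic orbits. Yet on $\mathcal R\times\mathcal R$, two steps of the iteration double both angles.

\section{Conclusions}

When the Bellman equation has an interior solution, the persistent part of value iteration from interior terminal costs is a linear motion on a Leontief subset of a positive retract of the cone. Every motion allowed by Theorem~\ref{thm:main} is realized by some control problem. This accounts for a difference between the two classical cases. Bounds on the solution set, as in Markov decision problems, are attached to isolated extreme rays. Irrational frequencies, as in Riccati equations, need extreme rays that are not isolated, and so they force the convex program to be unbounded.

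One question is left open. If a bounded iteration from an interior terminal cost accumulates on a proper face, its limit points are described by Theorem~\ref{thm:bounded}. We do not know whether it must then follow a single trajectory in $\Omega$.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\begin{proof}
Take $(\eta,r)\in\inter\cP^*$, and $\delta>0$ such that $\eta^\top x+r^\top u\ge\delta|(x,u)|$ on $\cP$. For $x\in\cX$, a minimizer $u$ in \eqref{eq:phi} with $\mu=r$ satisfies
\[
\delta|(x,u)|\le(\eta+\phi(r))^\top x.
\]
This shows that $\cX$ is pointed and closed. It has interior points because $\cP$ does. So $\cX$ and $\cC$ are proper.

Let $D=\{\mu:(\eta',\mu)\in\cP^*\text{ for some }\eta'\}$. For $\lambda\in\cC$ we have $(A^\top\lambda,B^\top\lambda)\in\cP^*$, and hence $r+B^\top\lambda\in\inter D$. The formula
\[
T(\lambda)^\top x=\min_{u:\,(x,u)\in\cP}\left[s^\top x+r^\top u+\lambda^\top(Ax+Bu)\right]
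\]
shows that $T$ maps $\cC$ into $\cC$ and is monotone and concave. Concavity and $T(0)\ge0$ give $T(t\lambda)\le tT(\lambda)$ for $t\ge1$.

For each $x\in\cX$ the function $\phi(\cdot)^\top x$ is concave on $D$. Thus $\phi$ is locally Lipschitz on $\inter D$, and $T$ is continuous. Choose points $\mu_j\to r+B^\top\lambda$ at which $\phi$ is differentiable, such that the transposed Jacobians $L_j$ converge to some $L$. If $u$ is a minimizer for $\mu_j$ and $x$, then $\phi(\mu)^\top x\le\mu^\top u$ on $D$, with equality at $\mu_j$. This forces $u=L_jx$. Passing to the limit shows that $L$ is an optimal gain for $\lambda$.
\end{proof}

\section{Proof of Lemma~\ref{lem:realize}}\label{app:realize}

\begin{proof}
Translations of the sets $Y_j$ can be absorbed into $s$ and $A$, so assume that $0\in Y_j$. Identify $\R^m$ with the span of all the $Y_j$. For $u=(\tau,y)$ in this space, set $r^\top u=\tau$ and $Bu=y$. Define
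\[
\cP=\Big\{\Big(x,\sum_j(q_j^\top x)v_j\Big):x\in\cC^*,\ v_j\in Y_j\Big\}.
\]
This is a convex cone, since $aY_j+bY_j=(a+b)Y_j$ for $a,b\ge0$. It is closed, by compactness of the $Y_j$ and the summability hypothesis. It contains $(x,0)$ and $(x,(q_j^\top x)v_j)$ for $x\in\cC^*$, so it spans $\R^{n+m}$. On $\cP$, the norm of $u$ is at most a constant times that of $x$. Hence $\cP$ is pointed, and $(\eta,r)\in\inter\cP^*$ when $\eta$ is a large multiple of an interior point of $\cC$.

Equation \eqref{eq:phi} holds for all $\mu$, with $\phi(\mu)=\sum_jq_j\min_{v\in Y_j}\mu^\top v$. So \eqref{eq:vi} is the given map. Finally, for $(x,u)\in\cP$ and $\lambda\in\cC$,
\[
s^\top x+r^\top u+\lambda^\top(Ax+Bu)\ge T(\lambda)^\top x\ge0.
\]
The choice $\lambda=0$ gives $(s,r)\in\cP^*$, and scaling $\lambda$ up gives $Ax+Bu\in\cC^*$.
\end{proof}

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

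\begin{proof}
Let $L'$ be any optimal gain for $\lambda_*$, and $M'=(A+BL')^\top$. By the choice of $L$, we have $M=\epsilon M'+(1-\epsilon)M''$, where $0<\epsilon<1$ and $M''$ comes from another optimal gain. Let $\mathcal N=\{v\in\cC:\Pi v=0\}$. For $v\in\mathcal N$ we have $0\le\epsilon\Pi M'v\le M\Pi v=0$, so
\begin{equation}\label{eq:null}
\Pi M'v=0.
\end{equation}

On the range of $\Pi$, the positive maps $H'=M^{-1}\Pi M'$ and $H''=M^{-1}\Pi M''$ satisfy $\epsilon H'+(1-\epsilon)H''=I$. Each extreme vector of $\Pi\cC$ is therefore an eigenvector of both. Since $M'w_*\le M'\lambda_*\le\lambda_*$, we have $H'w_*\le w_*$, and likewise for $H''$. As $w_*\in\ri\Pi\cC$, the two eigenvalues are at most one, and hence equal to one. Thus
\begin{equation}\label{eq:same}
\Pi M'h=Mh\quad\text{for all $h$ in the range of $\Pi$}.
\end{equation}

Fix $x_0\in\inter\cX$. Because $\cP$ is polyhedral, there is a $d$-ball $O$ centred at $\lambda_*$ such that any input that is optimal at $x_0$ for some $\lambda\in O$ is also optimal there for $\lambda_*$. Note that $T(O)\subseteq O$. Let $L'$ be an optimal gain for $\lambda\in O$. Its excess cost for $\lambda_*$ is a non-negative linear function on $\cX$ that vanishes at $x_0$. So $L'$ is optimal for $\lambda_*$ too, and $T(\lambda)=\lambda_*+M'(\lambda-\lambda_*)$.

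Now suppose that $\lambda=\lambda_*+h-v\in O$, with $h$ in the range of $\Pi$ and $v\in\mathcal N$. The vector $\lambda_*+Mh-T(\lambda)$ is non-negative by \eqref{eq:policy}. It is annihilated by $\Pi$, by \eqref{eq:null} and \eqref{eq:same}, so it lies in $\mathcal N$. Induction gives
\[
\Pi T^k(\lambda_*+h)=w_*+M^kh
\]
for all small $h$ in the range of $\Pi$. The limit along $k_j$ shows that $w_*+h\in\cZ$, so $W$ is the range of $\Pi$.

By Theorem~\ref{thm:main}, the iteration converges from all interior points exactly when $T$ is the identity on $\Omega$. This is equivalent to $M=I$ on $W$, which is the stated eigenvalue condition because $M$ has bounded powers.
\end{proof}

\end{document}
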